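# Worst-Case Optimizer Tracking Under Persistent Inner-Loop Attacks: A Phase Transition at Half the Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately an outer-loop controller can track a time-varying optimizer when an attacker intermittently destabilizes the inner loop of an LTI plant without moving its equilibria. We consider plants whose Euclidean distance to equilibrium decays at rate at least $a$ in nominal operation and grows at rate at most $b$ under attack. These plants remain stable when the attack time ratio $\kappa$ is below $\kappa^*=a/(a+b)$. We show that the minimax tracking error over this class has a second threshold, at $\kappa^*/2$. As the attacker's burst allowance $T_0$ grows, the error has order $T_0$ below this threshold, order $T_0^2/\ln T_0$ at it, and is exponential above it. We determine both leading constants and the exponent. The lower bounds hold for all causal controllers if the number of switches is unrestricted. They also hold for all sampled controllers on one second-order plant with a fixed switching rate. On that plant, linear controllers incur exponential error for every $\kappa>0$. A median-based gradient controller attains the optimal order below $\kappa^*/2$.

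## 1. Introduction

This paper establishes limits on the online optimization of a Linear Time Invariant (LTI) plant whose stabilizing feedback is under attack. We adopt the model of Galarza-Jimenez, Bianchin, Poveda and Dall'Anese [1]. A static inner loop stabilizes the plant, and an outer loop selects a set-point $u$ that should follow the minimizer of a cost depending on an unknown signal $w$. An attacker may corrupt the inner loop for at most $\kappa(t-s)+T_0$ time units in any interval $[s,t]$.

Theorem 2 of [1] shows that a gradient flow tracks the minimizer whenever a certain attack load $\eta$ is below one. The guarantee deteriorates exponentially with $T_0$, both in the permitted controller gain and in the tracking error. Some deterioration is to be expected, since the attacked states grow during a burst. It is less clear whether this growth must reach the set-point, and through it the parts of the system that are not attacked. We show that, in the worst case, the answer changes at $\eta=1/2$.

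**Related Works.** Stability and tracking guarantees for feedback-based optimization were given in [2, 3]. They were extended to switched plants with stable modes in [4], to sampled-data controllers in [5], and to some loops without time-scale separation in [6]. Time-ratio conditions for unstable modes and denial-of-service attacks were developed in [7, 8, 9], and extremum seeking under such attacks was recently studied in [10]. The tracking and disturbance estimates in these works are upper bounds for particular controllers. We know of no earlier minimax lower bound for tracking in the model of [1].

Several of our tools are borrowed. The fraction one half is the breakdown point of the median [11], and it also limits the share of corrupted sensors in secure estimation [12]. In both settings, impossibility follows from two indistinguishable scenarios. Here the corruption is generated by the plant's own dynamics, so large corruptions consume attack time. This constraint produces the critical law and the exponent. Our optimal controller follows the set-membership principle [13], which was recently used to find an exact minimax value in scalar adaptive control [14]. We also use a state-norm envelope in the spirit of [7], backlogs as in [15], and a sampled-data small-gain argument as in [5].

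**Contributions.** All results concern inner-loop attacks that preserve the equilibria.

i) For plants certified by the Euclidean norm, we determine the minimax optimizer-tracking error as $T_0\to\infty$, for every time ratio below the stability threshold. The lower bounds use either unrestricted switching or sampled measurements.

ii) On a plant in this class, we show that every linear controller, including the gradient flow with any gain, has exponential error at every positive time ratio. We also find the optimal exponent of the full-state error over the class. It is less than half the exponent in [1].

iii) For general quadratic certificates and Polyak–Łojasiewicz (PL) costs, we give an explicit controller whose optimizer-tracking gain is linear in $T_0$ whenever $\eta<1/2$.

**Organization.** Section 2 fixes notation, and Section 3 describes the model. The results are stated in Section 4 and proved in Section 5. Section 6 evaluates them on an example, and Section 7 concludes.

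## 2. Preliminaries and Notation

Norms are Euclidean or induced. We write $s_+=\max\{s,0\}$, and $\|\dot w\|_t$ for the essential supremum of $\|\dot w\|$ on $[0,t]$. A *median* of a scalar signal on an interval is a number $m$ such that the signal is $\ge m$ on at least half of the interval and $\le m$ on at least half.

The *backlog* of a function $\psi$ from time $t_0$ is $q(t)=\sup_{t_0\le s\le t}\int_s^t\psi$. For $s\le t$,

$$q(t)=\max\Big\{q(s)+\int_s^t\psi,\ \sup_{s\le s'\le t}\int_{s'}^t\psi\Big\}.\tag{1}$$

We use two published facts.

- Suppose $f$ has a Lipschitz gradient and a unique minimizer $u^*$, and satisfies the PL inequality $\frac12\|\nabla f(u)\|^2\ge\mu(f(u)-f(u^*))$. Then $f(u)-f(u^*)\ge\frac\mu2\|u-u^*\|^2$ [16].
- A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant [17].

## 3. Problem Formulation

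### 3.1. Model of the Plant and the Cost

With the inner loop closed, the plant is

$$\dot x=A_\sigma x+B_\sigma u+E_\sigma w,\qquad y=Cx,\tag{2}$$

where $A_\sigma=F+NL_\sigma KC$, $B_\sigma=L^b_\sigma B$ and $E_\sigma=L^e_\sigma E$. The signal $\sigma$ takes finitely many values. In the nominal mode the three matrices $L$ are identities, and we write $A=F+NKC$. The other modes are attacks. The signal $w$ is Lipschitz and takes values in a set $\mathcal W$. Neither $\sigma$ nor $w$ is measured.

**Assumption 1.** Each $A_\sigma$ is invertible, each attack mode has an eigenvalue with positive real part, and $\bar x(u,w):=-A_\sigma^{-1}(B_\sigma u+E_\sigma w)$ does not depend on $\sigma$.

**Assumption 2.** There are $a,b>0$, $\omega\ge1$ and a symmetric $P$ with $\omega^{-1}I\preceq P\preceq\omega I$ such that $A^\top P+PA\preceq-2aP$, and $A_\sigma+A_\sigma^\top\preceq2bI$ in every attack mode.

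Let $G=-CA^{-1}B$, $H=-CA^{-1}E$ and $f(u,w)=f_u(u)+f_y(Gu+Hw)$.

**Assumption 3.** The gradients of $f_u$ and $f_y$ are Lipschitz with constants $\ell_u$ and $\ell_y$. For every $w\in\mathcal W$, the function $f(\cdot,w)$ has a unique minimizer $h(w)$ and satisfies the PL inequality with constant $\mu>0$.

Put $\ell=\ell_u+\ell_y\|G\|^2$. Quadratic growth and the PL inequality give $\mu\|h(w')-h(w)\|\le\|\nabla_uf(h(w'),w)\|$. Hence

$$\|h(w)-h(w')\|\le\ell_h\|H(w-w')\|\quad\text{for some }\ell_h\le\ell_y\|G\|/\mu.$$

We write $u^*=h(w)$, $x^*=\bar x(u^*,w)$, $z=(x,u)$ and $z^*=(x^*,u^*)$.

### 3.2. Admissible Persistent Attacks

Let $\alpha(t)\in\{0,1\}$ indicate that an attack is active, and let $n_\sigma(s,t)$ count the switches in $[s,t)$. An attack is *admissible* if, for all $0\le s\le t$,

$$\int_s^t\alpha\le\kappa(t-s)+T_0,\qquad n_\sigma(s,t)\le\kappa_1(t-s)+N_0.\tag{3}$$

Define

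$$\eta=\frac{(a+b)\kappa+\frac12\kappa_1\ln\omega}{a},\qquad\tau_0=2(a+b)T_0+N_0\ln\omega,\qquad\kappa^*=\frac a{a+b}.$$

The rates $\rho_s,\rho_a$ of [1] correspond to $2a,2b$. In this notation, [1, Thm. 2] requires $\eta<1$ and a controller gain $O(e^{-\tau_0})$, and its formula for the tracking gain grows at least as fast as $e^{\tau_0}$. If $\omega=1$, then $\eta=\kappa/\kappa^*$, and neither the hypotheses nor the gain in that theorem depend on $(\kappa_1,N_0)$.

### 3.3. Control Objective: Minimax Tracking

A *controller* is a deterministic causal map from $y$ to a locally bounded measurable $u$, such that the closed loop has a unique solution on every interval $[0,t]$. It may depend on the plant, the cost and the parameters in (3). It is *sampled with period $t_s$* if $u(t)$ depends only on the values $y(kt_s)$ with $kt_s\le t$.

For a given plant and controller, let

$$\gamma_u=\sup\|u(t)-u^*(t)\|,\qquad\gamma_z=\sup\|z(t)-z^*(t)\|.$$

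The suprema run over $t\ge0$, admissible attacks, and 1-Lipschitz $w$ with $w(0)=0$, starting from $x(0)=x^*(0)$. An input-to-state stability (ISS) estimate with respect to $\dot w$ bounds these quantities, so lower bounds on them also apply to ISS gains.

Let $\mathcal P(a,b)$ be the class of plants and costs, of any dimension, that satisfy Assumptions 1–3 with $P=I$, $\omega=1$ and $0\in\mathcal W$, and that are normalized by

$$\ell_h\le1,\qquad\|H\|\le1,\qquad\|C\|,\ \|A^{-1}B\|,\ \|A^{-1}E\|\le2.$$

**Problem 1.** Determine

$$\Gamma_u(\kappa,T_0)=\sup_{\mathcal P(a,b),\ \kappa_1,\ N_0}\ \ \inf_{\text{controllers}}\gamma_u,$$

and the quantity $\Gamma_z$ defined in the same way from $\gamma_z$.

**Example 1.** One unit must match the output of another unit, whose local regulator is attacked:

$$\dot x_0=-a(x_0-u),\qquad\dot x_1=\lambda_\sigma(x_1-w),\qquad y=(x_0,x_1).\tag{4}$$

Here $\lambda_\sigma=-a$ nominally and $\lambda_\sigma=b$ under attack. The costs are $f_u=0$ and $f_y=\frac12(y_1-y_2)^2$, and $\mathcal W=\mathbb R$, so $u^*=w$. This is (2) with $F=\operatorname{diag}(-a,b)$, $N=(0,1)^\top$ and $K=(0,-a-b)$. The attack has $L_\sigma=0$ and $L^b_\sigma=L^e_\sigma=A_\sigma A^{-1}$. The plant belongs to $\mathcal P(a,b)$. Periodic attacks destabilize it when $\kappa>\kappa^*$, so $\kappa^*$ is the stability threshold of the class.

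## 4. Main Results

### 4.1. Limits for Arbitrary Controllers

**Theorem 1.** *Fix $a,b>0$ and $0<\kappa<\kappa^*$. As $T_0\to\infty$,*

$$\Gamma_u(\kappa,T_0)=\begin{cases}(1+o(1))\,\dfrac{2T_0}{\kappa^*-2\kappa},&\kappa<\kappa^*/2,\\[2mm](1+o(1))\,\dfrac{b\,T_0^2}{\kappa^*\ln T_0},&\kappa=\kappa^*/2,\\[2mm]\Theta\big(e^{\Lambda T_0}\big),&\kappa>\kappa^*/2,\end{cases}\qquad\Lambda:=\frac{b(2\kappa-\kappa^*)}{\kappa(1+\kappa^*-2\kappa)}.\tag{5}$$

*Moreover, fix $t_s>0$, $\kappa_1=2/t_s$ and $N_0=4$. On the single plant (4), the infimum of $\gamma_u$ over controllers sampled with period $t_s$ also satisfies (5).*

**Remark 1.** The attacker can hold the plant far from equilibrium for a fraction $\eta$ of the time. Two scenarios whose optimizers are $2D$ apart can produce the same output if they take turns being far from equilibrium. Each handover costs about $(\ln D)/b$ units of additional attack time. For $\eta<1/2$, the turns themselves exhaust the burst allowance. For $\eta=1/2$, only the handovers do. For $\eta>1/2$, the surplus pays for handovers indefinitely.

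**Remark 2.** For exact continuous measurements, our lower bound uses a fourth-order plant and a value of $N_0$ that depend on $T_0$. In both constructions the attacked states are not reachable from $u$, so the result is a worst-case statement and need not hold for each plant in the class.

### 4.2. Limits for Linear Controllers and for the Full State

Call a controller for (4) *linear* if, in closed loop, $u(t)$ is a bounded linear functional of $y_2\in C[0,t]$ for each $t$. This includes time-varying and sampled linear controllers started from zero. In particular, it includes the gradient flow $\dot u=-\varepsilon(y_1-y_2)$ of [1] with any gain.

**Proposition 1.** *Fix $a,b>0$ and $0<\kappa<\kappa^*$. As $T_0\to\infty$:*

*(a) $\Gamma_z(\kappa,T_0)=\Theta\big(e^{bT_0/(1-\kappa)}\big)$.*

*(b) For any fixed $\kappa_1>0$ and $N_0\ge2$, every linear controller for (4) has $\gamma_u\ge c\,e^{bT_0/(1-\kappa)}/T_0$, where $c=c(a,b,\kappa)>0$.*

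For $\kappa>\kappa^*/2$ we have the identity

$$\frac b\Lambda=1-\kappa+\frac{1-\eta}{2\eta-1}.\tag{6}$$

Thus $\Lambda<b/(1-\kappa)$, and nonlinear controllers are exponentially better than linear ones on (4) at every time ratio in $(0,\kappa^*)$. Also $b/(1-\kappa)<a+b$, whereas the exponent in [1] is at least $2(a+b)$.

### 4.3. A Median-Based Gradient Controller

The controller that attains (5) searches over all explanations of the data and uses a bound on $\|\dot w\|$. Below the threshold, a simpler rule attains the optimal order without that bound.

Choose $T_m>0$ and let $t_k=2kT_m$. Hold $u=u_k$ on $[t_k,t_{k+1})$. Let $\hat y_k$ be a coordinatewise median of $y$ on $[t_k+T_m,t_{k+1})$, and set

$$u_{k+1}=u_k-\ell^{-1}\big(\nabla f_u(u_k)+G^\top\nabla f_y(\hat y_k)\big).\tag{7}$$

**Theorem 2.** *Let Assumptions 1–3 hold with any $\omega\ge1$, and let $\eta<1/2$. There is a constant $c$ such that, if $T_m\ge c(1+\tau_0)/(1-2\eta)$, then every solution of (2), (7) under an admissible attack satisfies*

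$$\|u(t)-u^*(t)\|+e^{-\tau_0/2}\|x(t)-x^*(t)\|\le c\,e^{-t/(cT_m)}\|z(0)-z^*(0)\|+c\,T_m\|\dot w\|_t.$$

*The constant depends only on $a,\omega,\mu,\ell,\ell_y$, the dimension of $y$, and the norms of $C$, $A^{-1}B$ and $A^{-1}E$.*

The fourth-order plants used for Theorem 1 share all the quantities on which $c$ depends. Hence, for $1/2\le\eta<1$, no design can guarantee a gain linear in $T_0$ with a constant of this kind.

## 5. Analysis

The proofs proceed in four steps.

1. We bound the distance from equilibrium by a scalar envelope.
2. We bound the time during which one of two envelopes can stay large, and derive a controller from this bound.
3. We construct a signal that is compatible with two opposite disturbances, and realize it as an exact output.
4. We treat linear controllers by averaging, and the median controller by a small-gain argument.

### 5.1. A Scalar Envelope

The error $x_e=x-\bar x(u,w)$ satisfies

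$$\dot x_e=A_\sigma x_e+A^{-1}B\dot u+A^{-1}E\dot w,\qquad y=Gu+Hw+Cx_e.\tag{8}$$

Let $\Phi$ be the transition matrix of $A_\sigma$, and set

$$\phi(t,s)=\omega^{n_\sigma(s,t)/2}\exp\int_s^t\big((a+b)\alpha-a\big),\qquad r(t)=\phi(t,0)+a\int_0^t\phi(t,s)\,ds.$$

The *envelope* $r$ is left-continuous. Between switches it solves $\dot r=((a+b)\alpha-a)r+a$, and each switch multiplies it by $\sqrt\omega$. Thus $r\ge1$, and $p:=1-1/r$ lies in $[0,1)$.

**Lemma 1.** *Let $\eta<1$ and $\tau=\frac{\tau_0}{2a}+\frac1a\ln\frac1{1-\eta}$. For every admissible attack and all $s\le t$,*

$$\|\Phi(t,s)\|\le\omega\,\phi(t,s)\le\omega\,e^{\tau_0/2-a(1-\eta)(t-s)},\tag{9}$$

$$\int_s^t(p-\eta)\le\tau-\frac1a\ln r(t).\tag{10}$$

*Proof.* Along $\dot x=A_\sigma x$, the norm $(x^\top Px)^{1/2}$ decays at rate at least $a$ in the nominal mode, and $\|x\|$ grows at rate at most $b$ under attack. The two norms differ by a factor of at most $\sqrt\omega$. With (3), this gives (9).

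Integrating the equation for $\ln r$ and using (3) yields

$$a\int_{s'}^t(p-\eta)\le\frac{\tau_0}2+\ln r(s')-\ln r(t)\qquad(s'\le t).$$

Let $s'$ be the last time in $[0,s]$ at which $r\le1/(1-\eta)$. It exists because $r(0)=1$ and $r$ is left-continuous. Since $p>\eta$ on $(s',s]$, (10) follows. ∎

In Sections 5.2–5.4 we have $\omega=1$. Then $r$ is continuous, $\eta=\kappa/\kappa^*$ and $\tau=T_0/\kappa^*+O(1)$. We take $T_0$ large, and $c$ denotes constants independent of $T_0$.

### 5.2. Upper Bounds in Theorem 1

Call a compact interval *covered at level $R$* if two attacks satisfying the first bound in (3) have envelopes with $\max\{r_1,r_2\}\ge R$ throughout it. Let $W(R)$ be the supremum of the lengths of such intervals.

**Lemma 2.**

*(i) If $\eta<1/2$ and $R=\sqrt{T_0}$, then $W(R)\le(1+o(1))\,2T_0/(\kappa^*-2\kappa)$.*

*(ii) If $\eta=1/2$ and $R=T_0^2/\ln^2T_0$, then $W(R)\le(1+o(1))\,bT_0^2/(\kappa^*\ln T_0)$.*

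*(iii) If $\eta>1/2$ and $R=e^{\Lambda T_0+c_1}$ for a large enough constant $c_1$, then $W(R)=O(T_0^2)$.*

*Proof.* Let $I$ be covered. On $I$ we have $p_1+p_2\ge1-1/R$. Adding (10) for the two attacks gives $(1-2\eta-1/R)|I|\le2\tau$, which proves (i).

For the other cases, choose $\rho$ with $2/(1-\eta)\le\rho<R$. An *excursion* is a component of $\{r>\rho\}$ on which $r$ reaches $R$. By (10), its length is at most $\bar J:=2\tau/(1-\eta)$. Its *core* is the closed interval between the first and last times at which $r\ge R$. The parts before and after the core are its *climb* and its *descent*. By continuity of $r$, a bounded interval meets only finitely many excursions.

Let $\zeta\in\{0,\eta\}$. On a climb, $p-\zeta\ge0$ and $\dot r\le br+a$. Therefore

$$\int_{\rm climb}(p-\zeta)\ge\int_\rho^R\frac{1-\zeta-1/r}{br+a}\,dr\ge\frac{1-\zeta}b\ln\frac R\rho-\frac{a+b}{b^2}.\tag{11}$$

Since $\frac d{dt}\ln r\ge-ap$, the integral of $p$ over a descent is at least $\frac1a\ln(R/\rho)$. Using $\frac1a+\frac1b=\frac1{b\kappa^*}$, any climb and any descent satisfy

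$$\int_{\rm climb}p+\int_{\rm descent}p\ge\frac1{b\kappa^*}\ln\frac R\rho-\frac{a+b}{b^2}.\tag{12}$$

*Case (ii).* Take $\rho=\ln T_0$. The cores of the two attacks cover $I$. Choose a minimal subcover $I_1,\dots,I_n$, ordered from left to right. Consecutive members intersect, so they belong to different attacks. Choose $s_j\in I\cap I_j\cap I_{j+1}$ for $1\le j<n$. These times increase with $j$.

Let $q_i\in[0,\tau]$ be the backlog of $p_i-\frac12$ from time zero, and put $Q_j=q_1(s_j)+q_2(s_j)$. Fix $1<j<n$, and suppose $I_j$ belongs to attack $i$.

The interval $[s_{j-1},s_j]$ contains a complete descent and a complete climb of the other attack. During these, that attack has the smaller envelope. Throughout $I$ we have $p_1+p_2-1\ge\min\{p_1,p_2\}-1/R$. Hence (1), (12) and $\bar J/R\le1$ give

$$Q_j-Q_{j-1}\ge\Delta:=\frac1{b\kappa^*}\ln\frac R\rho-c=(1+o(1))\frac{2\ln T_0}{b\kappa^*}.$$

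On the same interval $r_i>\rho$, so

$$\Big(\frac12-\frac1\rho\Big)(s_j-s_{j-1})\le q_i(s_j)-q_i(s_{j-1})\le\min\{Q_j,\tau\}-(Q_{j-1}-\tau)_+.$$

The right side is the maximum of $\psi(Q)=\min\{Q,2\tau-Q\}$ on $[Q_{j-1},Q_j]$. Since $\psi$ is nonnegative and 1-Lipschitz there, this maximum is at most

$$\frac1\Delta\int_{Q_{j-1}}^{Q_j}\psi+(Q_j-Q_{j-1}).$$

The intervals $[Q_{j-1},Q_j]$ have disjoint interiors in $[0,2\tau]$, and $\int_0^{2\tau}\psi=\tau^2$. Summing over $j$ and including the first and last cores,

$$|I|\le2\bar J+\frac{\tau^2/\Delta+2\tau}{1/2-1/\rho}=(1+o(1))\frac{bT_0^2}{\kappa^*\ln T_0}.$$

*Case (iii).* Take $\rho=2/(1-\eta)$ and $c_1\ge0$. The constants $c$ below do not depend on $c_1$. Suppose an excursion $J$ spends time $S$ in $\{r\ge R\}$, and note that $S/R\le\bar J/R\le1$.

Apply (10) from the start of $J$ to the end of its core. By (11) and the identity $\frac{1-\eta}b+\frac1a=\frac{1-\kappa}{b\kappa^*}$,

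$$(1-\eta)S\le\frac1{\kappa^*}\Big(T_0-\frac{1-\kappa}b\ln R\Big)+c.$$

Since $\ln R\ge\Lambda T_0$, (6) turns this into $(2\eta-1)S\le\Lambda T_0/(b\kappa^*)+c$. By (12),

$$\int_Jp\ge S+\frac{\ln R}{b\kappa^*}-c\ge2\eta S+\frac{c_1}{b\kappa^*}-c.$$

For large $c_1$, the right side is at least $2\eta S+1\ge(2\eta+1/\bar J)S$.

One of the two attacks has $r\ge R$ on at least half of $I$. Its excursions that meet $I$ lie in an interval of length $|I|+2\bar J$. Summing over them and applying (10),

$$(2\eta+1/\bar J)\,|I|/2\le\eta(|I|+2\bar J)+\tau.$$

Thus $|I|=O(T_0^2)$. ∎

**Lemma 3.** *Let $t_s>0$, $V>1$ and $W(R)<\infty$. Every plant in $\mathcal P(a,b)$ has a controller, sampled with period $t_s$, for which*

$$\gamma_u\le\frac Z{\sqrt{1-V^{-2}}},\qquad Z:=W(R)+3t_s+2c_Ve^{(a+b)t_s}R,\qquad c_V:=\frac{4(V+1)}a.$$

*This controller also ensures $\|x_e\|\le c_Vr/2$.*

*Proof.* The signal $d=Hw$ is 1-Lipschitz. Extend the map $Hw\mapsto h(w)$ to a 1-Lipschitz map $\hat h$ on the output space. The controller applies $u=\hat h(\hat d)$, where $\hat d$ is a $V$-Lipschitz signal with $\hat d(0)=0$, defined below. For any such signal, (8) and (9) give $\|x_e\|\le c_Vr/2$, and hence $\|y-Gu-d\|\le c_Vr$.

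At each sampling time $t$, the controller selects a 1-Lipschitz signal $d'$ with $d'(0)=0$ and an admissible attack with envelope $r'$, such that $\|y-Gu-d'\|\le c_Vr'$ at all sampling times so far. The true pair is one such choice. With $W'=W(R)+2t_s$, the controller sets

$$\bar d=d'\big((t-W')_+\big).$$

If $t\le W'$, then $\|d(t)-\bar d\|\le W'$. Otherwise $[t-W',t-t_s]$ is too long to be covered, so both $r$ and $r'$ are below $R$ at some time in it. At the next sampling time $s\le t$, both are at most $e^{(a+b)t_s}R$. Comparing $d$ and $d'$ at time $s$ gives

$$\|d(t)-\bar d\|\le(t-s)+2c_Ve^{(a+b)t_s}R+(s-t+W').$$

In either case, $\|d-\bar d\|\le Z$ throughout $[t,t+t_s]$.

On this interval, move $\hat d$ straight toward $\bar d$ at speed $V$, stopping if it arrives. Suppose $X:=\|\hat d-d\|>Z$. Since $\bar d$ lies in the ball of radius $Z$ around $d$, the angle between $\bar d-\hat d$ and $d-\hat d$ has cosine at least $\sqrt{1-Z^2/X^2}$. Thus

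$$\dot X\le1-V\sqrt{1-Z^2/X^2}$$

at almost all such times. It follows that $X$ never exceeds $Z/\sqrt{1-V^{-2}}$. Finally, $\|u-u^*\|\le X$. ∎

Choose $R$ as in Lemma 2. In cases (i) and (ii), $R$ is negligible compared with the stated bound on $W(R)$, so we let $T_0\to\infty$ and then $V\to\infty$. In case (iii), $Z=O(e^{\Lambda T_0})$ with $V=2$. This proves the upper bounds in both parts of Theorem 1.

### 5.3. Lower Bounds in Theorem 1

A *decoy of length $D$* is a Lipschitz function $\xi:[0,D]\to\mathbb R$ that vanishes near zero, satisfies $|\xi(t)|<t$ for $t>0$, and has

$$\lambda_\pm(t):=\frac{\dot\xi(t)}{\xi(t)\mp t}\in[-a,b]\quad\text{almost everywhere}.$$

A decoy solves the second equation of (4) for both $w=t$ and $w=-t$, with the fractional attack signals $\alpha_\pm=(\lambda_\pm+a)/(a+b)$. Its *burst* is $\max_\pm\sup_{s\le t}\int_s^t(\alpha_\pm-\kappa)$. The gaps $g_\pm=t\mp\xi$ satisfy $g_++g_-=2t$ and $\dot g_\pm=\lambda_\pm g_\pm+1$.

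**Lemma 4.** *For each fixed $m\ge0$, there are decoys with burst at most $T_0-m$ whose length $D$ has the asymptotics in (5).*

*Proof.* Put $T_1=T_0-m-1/a$, and set $\xi=0$ on $[0,1/a]$. It suffices to keep the backlogs of $\alpha_\pm-\kappa$ from time $1/a$ at most $T_1$.

Choose $\theta\ge b^{-1}\ln(2aD)$. Divide the remaining time into phases of lengths $S_j\ge\theta$, truncating the last phase at $D$. The two signs alternate in being *active*. During a phase with active sign $i$ and resting sign $i'$, let

$$\dot g_i=1+v,\qquad\dot g_{i'}=1-v,\qquad v=\min\{bg_i,\,ag_{i'}\}.$$

Both gaps stay in $[1/a,2D]$. Also $\lambda_i=v/g_i\in[0,b]$ and $\lambda_{i'}=-v/g_{i'}\in[-a,0]$, so this defines a decoy.

Over one phase, $\int\lambda_i\le\int\dot g_i/g_i\le b\theta$. Hence the active backlog grows by at most $(\kappa^*-\kappa)S_j+(1-\kappa^*)\theta$.

Whenever $bg_i=ag_{i'}$, we have $v\ge1$, so $bg_i-ag_{i'}$ has positive derivative. Thus $bg_i<ag_{i'}$ only on an initial part of the phase. There $\lambda_i=b$, so this part lasts at most $\theta$. The resting sign has $\alpha_{i'}\le\kappa^*$ during this part and $\alpha_{i'}=0$ afterwards. By (1), a resting backlog that starts at $q$ stays at most $q+(\kappa^*-\kappa)\theta$ and ends at most $(q+\kappa^*\theta-\kappa S_j)_+$.

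Define $X_0=\kappa^*\theta$, $Y_0=0$, and

$$X_j=Y_{j-1}+(\kappa^*-\kappa)S_j+\theta,\qquad Y_j=(X_{j-1}-\kappa S_j)_+.\tag{13}$$

By induction, the active and resting backlogs at the end of a complete phase $j$ are at most $X_j-\kappa^*\theta$ and $Y_j$, respectively. At all times, both are at most $\max_jX_j-\kappa\theta$. It remains to choose the phases.

*Case $\kappa<\kappa^*/2$.* Fix $\epsilon\in(0,1)$. Take $D=(1-\epsilon)2T_0/(\kappa^*-2\kappa)$, $\theta=b^{-1}\ln(2aD)$ and $S_j=S=\sqrt{T_0}$. Applying (13) two steps at a time gives

$$X_j\le S+\theta+\frac j2\big((\kappa^*-2\kappa)S+\theta\big).$$

For $j\le D/S+1$, this is at most $(1-\epsilon)T_0+o(T_0)\le T_1$.

*Case $\kappa=\kappa^*/2$.* Take $\theta=b^{-1}\ln(2aT_0^2)$, $n=\lfloor T_1/\theta\rfloor-1$, and

$$S_j=\frac\theta\kappa\min\{j,\,2n-j\},\qquad1\le j\le2n-1.$$

Induction in (13) gives $X_j\le(j+1)\theta$ and $Y_j=0$ for $j\le n$. For $j>n$ it gives $X_j\le(n+1)\theta$ and $Y_j\le(j-n+1)\theta$. Thus $X_j\le T_1$ throughout. The length is

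$$D=\frac1a+\frac{\theta n^2}\kappa=(1+o(1))\frac{bT_0^2}{\kappa^*\ln T_0}.$$

In particular $D\le T_0^2$, as the choice of $\theta$ requires.

*Case $\kappa>\kappa^*/2$.* Take $\theta=\Lambda T_1/b$, $D=e^{\Lambda T_1}/(2a)$ and $S_j=S=\theta/(2\kappa-\kappa^*)$. Then $(\kappa^*-\kappa)S+\theta=\kappa S$, so $Y_j=0$ and $X_j\le\kappa S$ for all $j$. The backlogs are at most $\kappa(S-\theta)=b\theta/\Lambda=T_1$. ∎

We now replace the fractional signals by actual attacks while keeping the measurements exactly equal. Beyond the stated horizons, the attacks stop and $w$ is held constant.

**Lemma 5.** *Suppose there is a decoy of length $D$ and burst at most $T_0-2t_s$. Then every controller for (4) sampled with period $t_s$ has $\gamma_u\ge D$ when $\kappa_1=2/t_s$ and $N_0=4$.*

*Proof.* Take $w=\pm t$. On each sampling interval $[t,t']\subset[0,D]$, use one attack pulse of length $\int_t^{t'}\alpha_\pm$. The gap $g=\pm(w-x_1)$ satisfies

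$$g(t')=e^{\int_t^{t'}\lambda_\sigma}g(t)+\int_t^{t'}e^{\int_s^{t'}\lambda_\sigma}\,ds.$$

The coefficient of $g(t)$ is the same as for the decoy. Among all fractional signals with the given total, the earliest pulse minimizes $\int_s^{t'}\lambda$ for every $s$, and the latest pulse maximizes it. By continuity, some position of the pulse also matches the second term. Thus $x_1=\xi$ at all sampling times in $[0,D]$, for both signs.

The replacement adds at most $2t_s$ of attack time to any window and uses two switches per sampling interval. Both attacks are therefore admissible. By induction on the samples, the controller applies the same input in both scenarios on $[0,D]$. Since $u^*(D)=\pm D$, one of the two errors is at least $D$. ∎

**Lemma 6.** *Suppose there is a decoy of length $D>2$ and burst at most $T_0-3$. Then $\Gamma_u\ge D-2$.*

*Proof.* We first smooth the decoy. Its constraints $-ag_\pm\le\dot g_\pm-1\le bg_\pm$ are linear inequalities, so convolution with a narrow even mollifier preserves them on $[0,D-1]$. Next multiply $\xi$ by some $\vartheta<1$. Since $g_\pm\le2t$, this multiplies $\lambda_\pm$ by a positive factor of at most $2\vartheta/(1+\vartheta)<1$. Both operations can be made to change $\lambda_\pm$ arbitrarily little in $L^1$.

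We may therefore assume that $\xi$ is smooth on $[0,D-1]$, has burst at most $T_0-2$, and satisfies $\lambda_\pm\le b-\epsilon$ for some $0<\epsilon<\min\{b,(a+b)/D\}$.

Use the costs of Example 1, with $\mathcal W=\mathbb R^2$ and the plant

$$\begin{aligned}\dot x_0&=-a(x_0-u),&\dot x_1&=v,\\ \dot x_2&=-x_2/\delta-v,&\dot x_3&=(x_2-x_3+w_2)/\delta-v,\\ y&=(x_0,\ x_1+x_3),&v&=\lambda_\sigma(y_2-w_1).\end{aligned}\tag{14}$$

Here $\lambda_\sigma=-a-\epsilon$ nominally and $\lambda_\sigma=b-\epsilon$ under attack. By Lemma 7 in the Appendix, this plant lies in $\mathcal P(a,b)$ for small $\delta>0$, and $u^*=w_1$.

Take $w_1=\pm t$, and partition $[0,D-1]$ into cells of length at most $1/2$. In each cell, use one pulse whose length is the integral of $\alpha_\pm+\epsilon/(a+b)\in[0,1]$ over that cell. Then $\lambda_\sigma$ and $\lambda_\pm$ have equal integrals on each cell. The added $\epsilon/(a+b)$ and the use of pulses each raise the burst by at most one. The attack is therefore admissible for large $N_0$.

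Define

$$x_1(t)=\int_0^t\lambda_{\sigma(s)}(\xi(s)\mp s)\,ds,\qquad\delta\dot\chi=x_1-\chi,\quad\chi(0)=0,\qquad w_2=\xi+\delta\dot\xi-\chi.$$

Substitution shows that $x_1$, $x_2=\chi-x_1$ and $x_3=\xi-x_1$ solve (14) from rest. Thus $y_2=\xi$ exactly, for both signs.

It remains to bound $\dot w_2=\dot\xi+\delta\ddot\xi-\dot\chi$. As the cells shrink, $x_1\to\xi$ uniformly. Hence $\dot\chi$ converges uniformly to $\dot\chi_\infty$, where $\delta\dot\chi_\infty=\xi-\chi_\infty$ and $\chi_\infty(0)=0$. The difference $\zeta=\dot\xi-\dot\chi_\infty$ solves $\delta\dot\zeta=-\zeta+\delta\ddot\xi$ from zero, so $|\zeta|\le\delta\max|\ddot\xi|$. Choosing first $\delta$ and then the cells small enough gives $|\dot w_2|\le1/D$.

Divide $w,x_1,x_2,x_3$ by $1+1/D$. Both disturbances are now 1-Lipschitz and still produce the same $y_2$. The input affects only $y_1$, in the same way in both scenarios. By causality and uniqueness, the controller applies the same input in both. At time $D-1$ the optimizers are $\pm(D-1)/(1+1/D)$, so one of the errors is at least $D-2$. ∎

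Lemmas 4–6 complete the proof of Theorem 1. ∎

**Remark 3.** Up to the horizon, each disturbance in Lemmas 5 and 6 has a linear, nonconstant first component and a Lipschitz derivative. Writing $\dot w$ as a function of that component and applying a cutoff gives $\dot w=\Pi(w)$, with $\Pi$ Lipschitz, $\|\Pi\|\le1$, and the ball of radius $D+1$ invariant. These lower bounds therefore also hold under the exosystem assumption of [1], with $\Pi$ unknown to the controller.

### 5.4. Proof of Proposition 1

Put $\mathcal E=e^{bT_0/(1-\kappa)}$. On (4), use bursts of length $T_0/(1-\kappa)$ repeated with period $T_p=T_0/(\kappa(1-\kappa))$. This attack is admissible for large $T_0$.

Let $w^0(t)=-t/2$. The gap $g=x_1-w^0$ solves $\dot g=\lambda_\sigma g+\frac12$ and is bounded, by (9). Eventually $g\ge1/(4a)$. From then on, each burst ends with $g\ge\mathcal E/(4a)$, whatever the controller does. This gives the lower bound in (a).

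For the upper bound, note that

$$\phi(t,s)\le\min\big\{e^{b(t-s)},\ e^{(a+b)T_0-a(1-\eta)(t-s)}\big\}.$$

The two expressions equal $\mathcal E$ at $t-s=T_0/(1-\kappa)$, so $r=O(\mathcal E)$. The controller of Lemma 3 with $V=2$ then has $\|x_e\|=O(\mathcal E)$. It also has $\gamma_u=O(\mathcal E)$, by Lemma 2 and (6). Since $\|x-x^*\|\le\|x_e\|+2\|u-u^*\|$, (a) follows.

For (b), integrating $g$ over the bursts shows that its lower asymptotic time average is at least

$$m_0=\frac{\mathcal E-1}{4abT_p}.$$

Extend $w^0$ and $g$ by zero to negative times. Every delayed copy of this scenario is admissible. Let $\varphi(s)=\varphi_0(s/M)/M$, where $\varphi_0$ is a smooth probability density compactly supported in $(0,1)$. Set $\xi=\varphi*(w^0+g)$, and let $u$ be the response of the linear controller to $y_2=\xi$. Averaging the tracking bound over the delays gives

$$|u-\varphi*w^0|\le\gamma_u.$$

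The signal $\xi$ is also the attack-free response to $w=\xi+\dot\xi/a$. Since $g$ is bounded,

$$|\dot\xi|=|\varphi*\dot w^0+\varphi'*g|\le\tfrac12+O(1/M),\qquad|\ddot\xi|=O(1/M)$$

as $M\to\infty$. For large $M$, the signal $w$ is therefore 1-Lipschitz with $w(0)=0$, and $|u-w|\le\gamma_u$. Hence

$$2\gamma_u\ge\sup_t\,(w-\varphi*w^0)\ge\sup_t\,(\varphi*g)-1/a\ge m_0-1/a.$$

The last step uses that convolution with $\varphi$ preserves the lower time average of a bounded signal. ∎

### 5.5. Proof of Theorem 2

Here $\omega\ge1$ is arbitrary, and $c$ denotes constants with the dependence stated in the theorem. By causality, we may assume that $w$ is $\nu$-Lipschitz for all time, where $\nu$ is the value of $\|\dot w\|_t$ at the time under consideration. Write $w_k=w(t_k)$.

*Measurement error.* Let $J_0=\|x_e(0)\|$, and let $J_k=\|A^{-1}B(u_k-u_{k-1})\|$ be the size of the jump of $x_e$ at $t_k$. Put

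$$\theta=e^{(\tau_0-aT_m)/2},\qquad M_k=\sum_{j\le k}\theta^{k-j}J_j.$$

Since $\eta<1/2$ and $e^{-aT_m}\le\theta$, (8) and (9) give

$$\|x_e(t)\|\le c\big(e^{(\tau_0-a(t-t_k))/2}M_k+\nu r(t)\big),\qquad t\in[t_k,t_{k+1}).\tag{15}$$

Wherever $r\ge2/(1-2\eta)$, we have $p\ge\frac12+\eta$. By (10), such times occupy at most $(\eta T_m+\tau)/(\frac12+\eta)$ of a window of length $T_m$. This is less than $T_m/2$ once $T_m>4\tau/(1-2\eta)$, which the hypothesis ensures.

Hence, on more than half of $[t_k+T_m,t_{k+1})$,

$$\|y(t)-Gu_k-Hw_{k+1}\|\le c(\theta M_k+T_m\nu).$$

Each coordinate of $\hat y_k-Gu_k-Hw_{k+1}$ obeys the same bound, by the definition of a median. Thus (7) is a gradient step on $f(\cdot,w_{k+1})$ with a gradient error $n_k$ satisfying $\|n_k\|\le c(\theta M_k+T_m\nu)$.

*Optimization error.* Let $U(u,w)=\sqrt{f(u,w)-f(h(w),w)}$. The gradient of $f(\cdot,w')-f(\cdot,w)$ has norm at most $c\|w-w'\|$. Therefore

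$$U(u,w')^2\le U(u,w)^2+c\|w-w'\|\,\|u-h(w')\|.$$

Quadratic growth gives $\|u-h(w')\|\le cU(u,w')$. Solving the resulting quadratic inequality yields $U(u,w')\le U(u,w)+c\|w-w'\|$.

By smoothness,

$$f(u_{k+1},w_{k+1})\le f(u_k,w_{k+1})-\frac{\|\nabla_uf(u_k,w_{k+1})\|^2}{2\ell}+\frac{\|n_k\|^2}{2\ell}.$$

Put $U_k=U(u_k,w_k)$ and $\varrho=\sqrt{1-\mu/\ell}$. Using the PL inequality, $\|\nabla_uf\|\le\sqrt{2\ell}\,U$ and $M_{k+1}=\theta M_k+J_{k+1}$, we obtain a constant $c_2$ such that

$$U_{k+1}\le\varrho U_k+c_2(\theta M_k+T_m\nu),\qquad M_{k+1}\le c_2(U_k+\theta M_k+T_m\nu).$$

Let $\epsilon=(1-\varrho)/(2c_2)$. A large enough constant in the hypothesis on $T_m$ ensures $c_2(1+\epsilon)\theta\le\epsilon/2$. Then

$$U_{k+1}+\epsilon M_{k+1}\le\frac{1+\varrho}2\,(U_k+\epsilon M_k)+cT_m\nu.$$

Iterating from $U_0+M_0\le c\|z(0)-z^*(0)\|$ gives

$$U_k+M_k\le c\Big(\frac{1+\varrho}2\Big)^k\|z(0)-z^*(0)\|+cT_m\nu.$$

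On $[t_k,t_{k+1})$ we have $\|u-u^*\|\le c(U_k+T_m\nu)$. Also $r\le3e^{\tau_0/2}$ by (9), so (15) gives $\|x_e\|\le ce^{\tau_0/2}(M_k+\nu)$. Together with $\|x-x^*\|\le\|x_e\|+c\|u-u^*\|$, these bounds prove the theorem. ∎

## 6. Numerical Example

Table 1 evaluates the formulas for the plant (4) with $a=b=1$, whose stability threshold is $\kappa^*=1/2$. The switching parameters are those in the second part of Theorem 1. The entries are asymptotic values from Section 4, not simulation results.

| $\kappa$ | Optimal $\gamma_u$, sampled controllers | Lower bound on $\gamma_u$, linear controllers | Gain formula in [1] |
|---|---|---|---|
| $0.10$ | $\sim 20T_0/3$ | $\Omega(e^{10T_0/9}/T_0)$ | $\Omega(e^{4T_0})$ |
| $0.25$ | $\sim 2T_0^2/\ln T_0$ | $\Omega(e^{4T_0/3}/T_0)$ | $\Omega(e^{4T_0})$ |
| $0.30$ | $\Theta(e^{10T_0/27})$ | $\Omega(e^{10T_0/7}/T_0)$ | $\Omega(e^{4T_0})$ |
| $0.40$ | $\Theta(e^{15T_0/14})$ | $\Omega(e^{5T_0/3}/T_0)$ | $\Omega(e^{4T_0})$ |

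*Table 1. Tracking gains as $T_0\to\infty$.*

## 7. Conclusions

We determined the minimax optimizer-tracking error, for long bursts, over plants with a common equilibrium and a Euclidean stability certificate. Below half the stability threshold, a nonlinear outer loop keeps the set-point error linear in the burst allowance, although the attacked states may grow exponentially. Above half the threshold, exponential error is unavoidable in the worst case when switching is unrestricted or measurements are sampled.

Two cases remain open. For $\omega>1$, we proved that $\eta<1/2$ is sufficient for a linear gain, but we have no matching lower bound for each fixed $(\omega,\kappa_1)$. We also did not determine the minimax error when measurements are exact and continuous and $(\kappa_1,N_0)$ is fixed.

## References

[1] F. Galarza-Jimenez, G. Bianchin, J. I. Poveda, E. Dall'Anese, Online optimization of LTI systems under persistent attacks: Stability, tracking, and robustness, arXiv:2102.09356.

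[2] M. Colombino, E. Dall'Anese, A. Bernstein, Online optimization as a feedback controller: Stability and tracking, *IEEE Trans. Control Netw. Syst.* 7 (2020).

[3] A. Hauswirth, S. Bolognani, G. Hug, F. Dörfler, Timescale separation in autonomous optimization, arXiv:1905.06291.

[4] G. Bianchin, J. I. Poveda, E. Dall'Anese, Online optimization of switched LTI systems using continuous-time and hybrid accelerated gradient flows, arXiv:2008.03903.

[5] G. Belgioioso, D. Liao-McPherson, M. Hudoba de Badyn, S. Bolognani, J. Lygeros, F. Dörfler, Sampled-data online feedback equilibrium seeking: Stability and tracking, arXiv:2103.13988.

[6] M. Bianchi, F. Dörfler, A stability condition for online feedback optimization without timescale separation, arXiv:2412.10964.

[7] M. A. Müller, D. Liberzon, Input/output-to-state stability and state-norm estimators for switched nonlinear systems, *Automatica* 48 (2012).

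[8] C. De Persis, P. Tesi, Input-to-state stabilizing control under denial-of-service, *IEEE Trans. Automat. Control* 60 (2015).

[9] S. Feng, P. Tesi, Resilient control under denial-of-service: Robust design, arXiv:1603.02564.

[10] F. da Silva Bastos Teixeira, P. H. S. Coutinho, T. R. Oliveira, M. Krstic, Resilient extremum seeking control for cyber-physical systems under denial-of-service attacks, arXiv:2609.14192.

[11] D. L. Donoho, P. J. Huber, The notion of breakdown point, in: *A Festschrift for Erich L. Lehmann*, Wadsworth, 1983.

[12] H. Fawzi, P. Tabuada, S. Diggavi, Secure estimation and control for cyber-physical systems under adversarial attacks, *IEEE Trans. Automat. Control* 59 (2014).

[13] M. Milanese, A. Vicino, Optimal estimation theory for dynamic systems with set membership uncertainty: An overview, *Automatica* 27 (1991).

[14] D. Ho, Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty, arXiv:2608.13651.

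[15] R. L. Cruz, A calculus for network delay, Part I: Network elements in isolation, *IEEE Trans. Inform. Theory* 37 (1991).

[16] H. Karimi, J. Nutini, M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition, in: *ECML PKDD*, 2016.

[17] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.* 22 (1934).

## Appendix

**Lemma 7.** *For $0<\epsilon<b$ and all sufficiently small $\delta>0$, the plant (14), with the costs of Example 1, belongs to $\mathcal P(a,b)$ and has $h(w)=w_1$.*

*Proof.* In both modes the unique equilibrium is $\bar x=(u,\,w_1-w_2,\,0,\,w_2)$. The plant therefore has the form (2), with $N=(0,1,-1,-1)^\top$, $K=(0,-a-\epsilon)$, $L_\sigma=-\lambda_\sigma/(a+\epsilon)$ and $L^b_\sigma=L^e_\sigma=A_\sigma A^{-1}$.

We have $G=(1,0)^\top$, $Hw=(0,w_1)$ and $f=\frac12(u-w_1)^2$. Hence Assumption 3 holds with $h(w)=w_1$ and $\ell_h=\|H\|=1$. The remaining norms are $\|C\|=\sqrt2$, $\|A^{-1}B\|=1$ and $\|A^{-1}E\|=(1+\sqrt5)/2$.

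The eigenvalues of the $(x_1,x_2,x_3)$ block solve $s(1+\delta s)^2=\lambda_\sigma$. This equation has a positive root in the attack mode, so Assumption 1 holds.

Finally,

$$x^\top A_\sigma x=-ax_0^2+\lambda_\sigma\big(x_1^2-x_1x_2-x_2x_3-x_3^2\big)-\frac{x_2^2-x_2x_3+x_3^2}\delta.$$

The last numerator is at least $(x_2^2+x_3^2)/2$, and $|\lambda_\sigma x_1x_2|\le\epsilon x_1^2+\lambda_\sigma^2x_2^2/(4\epsilon)$. For small $\delta$, it follows that

$$x^\top A_\sigma x\le(\lambda_\sigma+\epsilon)x_1^2-a(x_0^2+x_2^2+x_3^2).$$

This gives Assumption 2 with $P=I$ and $\omega=1$. ∎
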